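\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fi}{\operatorname{Fi}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Minimal element theorems up to a change of metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the minimal element theorems of Ekeland, Dancs--Heged\"us--Medvegyev, Turinici and Hamel--Z\u{a}linescu when the order is fixed and the metric is free. Consider a set of reals with a least element and its usual order. The first two theorems apply to it exactly when it is the union of a $G_\delta$ set and a countable set. The third applies if the set is Borel and only if it is coanalytic; under analytic determinacy it applies exactly to the coanalytic sets. The fourth always applies. The last two theorems are also separated by an elementary set-valued map on a compact polyhedron.
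\end{abstract}

\section{Introduction}

Ekeland's variational principle \cite{Ek} provides a minimal element below each point of a complete metric space $(X,d)$ ordered by
\begin{equation}\label{ek}
x\preceq y\quad:\Longleftrightarrow\quad f(x)+d(x,y)\le f(y),
\end{equation}
where $f:X\to\R$ is lower semicontinuous and bounded from below. Later theorems drop $f$ and keep only some link between order and metric. Dancs, Heged\"us and Medvegyev \cite{DHM} ask for completeness, closed lower sections and the Cauchy property of decreasing sequences. Turinici's theorem \cite{Tu}, in the form given by Liu and Ng \cite{LN}, asks that every decreasing sequence converge to one of its lower bounds. Hamel and Z\u{a}linescu \cite[Th.~3.7, Cor.~3.10]{HZ} separate the lower bound from the limit: a decreasing sequence has to be Cauchy and minorized. We determine how much is gained at each step.

One way of comparing such theorems is to deduce them from each other. This does not distinguish them. They all follow from the axiom of dependent choices, which follows from Ekeland's principle \cite{Br}.

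A second way is to compare the hypotheses for a given metric. This is done in \cite{HZ}, where the last two steps are both described as slight. The orders used there to separate the last two theorems \cite[Ex.~3.6(c), Rem.~3.2]{HZ} are isomorphic to compact sets of reals. They therefore take the form \eqref{ek} after a change of metric.

In this note the ordered set is fixed and all metrics on it are allowed, in the spirit of Bessaga's converse to the contraction principle \cite{Be}. Our test objects are the sets $C\subset\R$ with a least element. For them the conclusion of each theorem is evident, so only the reach of its hypotheses is measured. The Hamel--Z\u{a}linescu theorem covers all of them. The theorems of Ekeland and of Dancs--Heged\"us--Medvegyev cover exactly the unions of a $G_\delta$ set and a countable set (Theorem \ref{main1}). Turinici's theorem covers all Borel sets and only coanalytic sets. It covers all coanalytic sets under analytic determinacy, but not in G\"odel's constructible universe (Theorem \ref{main2}). We know of no earlier classification of this kind.

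Two complements concern general orders. The last gap already occurs for an elementary instance of a set-valued Ekeland principle from \cite{HZ} (Example \ref{arrow}). On the other hand, the product version of the Hamel--Z\u{a}linescu theorem gains no new orders if the metric is replaced by any positive function which tends to zero along strictly decreasing sequences (Theorem \ref{range}).

\section{Preliminary Notions and Results}

Let $\N:=\{1,2,\dots\}$. For a partially ordered set $(X,\preceq)$ put $S(x):=\{u\in X\mid u\preceq x\}$, and write $u\prec x$ if $u\in S(x)\setminus\{x\}$. Monotonicity is meant in the weak sense unless it is called strict. Given a metric $d$ on $X$, we use the following conditions from \cite{HZ}.

\begin{description}
\item[(Aa)] Every decreasing sequence is Cauchy.
\item[(Ab)] Every decreasing sequence has a lower bound.
\item[(A0)] Both (Aa) and (Ab) hold.
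\item[(A'0)] Every decreasing sequence converges to one of its lower bounds.
\end{description}

We say that $(X,\preceq)$ is of
\begin{description}
\item[type E] if \eqref{ek} holds for some complete metric $d$ and some lower semicontinuous $f:X\to\R$ which is bounded from below;
\item[type DHM] if some complete metric satisfies (Aa) and makes all sets $S(x)$ closed;
\item[type T] if some metric satisfies (A'0);
\item[type HZ] if some metric satisfies (A0).
\end{description}
These properties are invariant under order isomorphisms, and clearly E $\Rightarrow$ DHM $\Rightarrow$ T $\Rightarrow$ HZ.

A \emph{real chain} is a set $C\subset\R$ with a least element, ordered as usual. Up to isomorphism, these are the chains which satisfy (Ab) and carry a strictly increasing real function, as in the Brezis--Browder principle \cite{BB}. Every real chain is of type HZ, by means of the Euclidean metric.

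Topological terms for subsets of $\R$ refer to the Euclidean topology unless another metric is named. A \emph{Cantor set} is a nonempty compact perfect nowhere dense subset of $\R$. It is the image of the lexicographically ordered space $\{0,1\}^\N$ under an increasing homeomorphism. A subset of a Polish space is \emph{analytic} if it is a continuous image of a closed subset of $\N^\N$, and \emph{coanalytic} if its complement is analytic. We need the following facts; see \cite{Ke} for (S1)--(S4) and \cite[Ch.~25]{Je} for (S5).

\begin{description}
\item[(S1)] Every Borel set is an injective continuous image of a closed subset of $\N^\N$. A set is Borel iff it is analytic and coanalytic.
\item[(S2)] There is an analytic set $\mathcal U\subset\R^2$ such that every analytic subset of $\R$ equals $\{t\mid(y,t)\in\mathcal U\}$ for some $y$. There are analytic subsets of $\R$ which are not Borel.
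\item[(S3)] Analytic sets have the Baire property, and uncountable ones contain a homeomorphic copy of $\{0,1\}^\N$. A Baire measurable real function on a Polish space has a continuous restriction to some dense $G_\delta$ set.
\item[(S4)] Assume analytic determinacy. Let $B$ be a coanalytic non-Borel subset of a zero-dimensional Polish space. Then every coanalytic subset of a zero-dimensional Polish space is the preimage of $B$ under a continuous map \cite[Th.~26.4]{Ke}.
\item[(S5)] If $\mathbf V=\mathbf L$, then some uncountable coanalytic subset of $\R$ contains no Cantor set.
\end{description}
Analytic determinacy holds, for instance, if there is a measurable cardinal. Unless it or $\mathbf V=\mathbf L$ is mentioned, we work in ZFC.

\section{The Hamel--Z\u{a}linescu principle}

Theorem 3.7 of \cite{HZ} deals with a preordered set $\mathcal A\subset X\times Z$, where $X$ is a metric space and $Z$ is a set, under the condition
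\begin{description}
\item[(C0)] Every decreasing sequence $((x_n,z_n))$ has a lower bound in $\mathcal A$, and $(x_n)$ is Cauchy.
\end{description}
It gives elements below which the first component is constant. Such elements are minimal if distinct comparable elements have distinct first components. The next result describes the orders reached in this way.

\begin{theorem}\label{range}
Let $(W,\preceq)$ be a partially ordered set satisfying \emph{(Ab)}. The following assertions are equivalent:

\emph{(i)} $W$ is isomorphic to a set $\mathcal A\subset X\times Z$ which satisfies \emph{(C0)} and in which distinct comparable elements have distinct first components;

\emph{(ii)} there are numbers $\delta(u,v)>0$, for $u\prec v$, such that $\delta(w_{n+1},w_n)\to0$ for every strictly decreasing sequence $(w_n)$;

\emph{(iii)} there are increasing ordinal-valued functions $\rho_k$ on $W$, $k\in\N$, such that $u\prec v$ implies $\rho_k(u)<\rho_k(v)$ for some $k$.
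\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Take the distance between the first components.

(ii) $\Rightarrow$ (iii). Write $w'R_kw$ if $w'\preceq u\prec v\preceq w$ for some $u,v$ with $\delta(u,v)\ge1/k$. An infinite $R_k$-descending sequence would give $v_1\succ u_1\succeq v_2\succ u_2\succeq\cdots$ with $\delta(u_n,v_n)\ge1/k$. After deleting repetitions, this contradicts (ii). So $R_k$ is well founded and has a rank function $\rho_k(w):=\sup\{\rho_k(w')+1\mid w'R_kw\}$. It is increasing because the set of $R_k$-predecessors grows with $w$. If $u\prec v$, then $uR_kv$ for large $k$.

(iii) $\Rightarrow$ (i). Let $X$ consist of the sequences $\rho(w):=(\rho_k(w))_k$. Give two of them the distance $2^{-k}$ if they first differ at place $k$. Put $Z:=W$ and $\mathcal A:=\{(\rho(w),w)\mid w\in W\}$, ordered like $W$. Each $\rho_k$ is eventually constant along a decreasing sequence, so (C0) holds.
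\end{proof}

\begin{remark}{\rm
No symmetry or triangle inequality is required in (ii), so weakening these axioms does not enlarge the class. Passing between metrics and countably many well-orderings is an idea from Ribarska's description of fragmentable spaces \cite{Ri}.

Condition (Ab) alone does not imply (iii). Indeed, order $[0,1]\times\{0,1\}$ lexicographically. If (iii) held, some $k$ would satisfy $\rho_k(t,0)<\rho_k(t,1)$ for uncountably many $t$. These $t$ include a strictly decreasing sequence, which gives a strictly decreasing sequence of ordinals.}
\end{remark}

The following example is modelled on the Alexandroff--Urysohn double arrow. It satisfies the hypotheses of the set-valued Ekeland principle \cite[Th.~5.8(i)]{HZ}, and its order is of type HZ but not of type T.

\begin{example}\label{arrow}{\rm
Let $d$ be the $\ell_1$-metric on the compact polyhedron
\[
X:=\{(a,b,0)\mid0\le a\le b\le1\}\cup\{(a,a,1)\mid0\le a\le1\}.
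\]
Write $\langle a,b\rangle:=(a,b,0)$ for $a<b$, $a^+:=(a,a,0)$ and $a^-:=(a,a,1)$. Put $f(a,b,i):=b-a-i$ and
\[
J(\langle a,b\rangle):=[a,b)\cup(a+2,b+2],\qquad J(a^+):=\{a\},\qquad J(a^-):=\{a+2\}.
\]
In $\R^2$ take $K:=\{0\}\times\R_+$, $H:=\{(0,1)\}$ and $\Gamma(x):=([0,4]\setminus J(x))\times\{f(x)\}$. Then $\Gamma(X)$ is bounded and $0\notin\cl(H+K)$. The order
\[
x\preceq y\quad:\Longleftrightarrow\quad\Gamma(y)\subset\Gamma(x)+d(x,y)H+K
\]
means that $J(x)\subset J(y)$ and $f(x)+d(x,y)\le f(y)$. In particular, (Aa) holds. The inclusion $J(x)\subset J(y)$ implies $f(x)+d(x,y)=f(y)$, so it is equivalent to $x\preceq y$.

We check (Ab). A decreasing sequence containing some $a^\pm$ is eventually constant. Any other has the form $(\langle a_n,b_n\rangle)$ with $a_n\uparrow a$ and $b_n\downarrow b$. If $a<b$, then $\langle a,b\rangle$ is a lower bound. If $a=b$, then $b_n>a$ for all $n$ or $a_n<a$ for all $n$, and $a^+$ or $a^-$, respectively, is a lower bound.

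Assume that a metric $d'$ on $X$ satisfies (A'0), and let $0<a<1$. If $b_n\downarrow a$, the only lower bound of $(\langle a,b_n\rangle)$ is $a^+$. Hence $\langle a,b\rangle\to a^+$ for $d'$ as $b\downarrow a$. Likewise $\langle c,a\rangle\to a^-$ as $c\uparrow a$. So there are $m,n\in\N$ such that uncountably many $a$ satisfy
\[
d'(a^+,a^-)>6/n,\qquad d'(\langle a,b\rangle,a^+)\le1/n,\qquad d'(\langle c,a\rangle,a^-)\le1/n
\]
for all $b,c\in[0,1]$ with $a-1/m<c<a<b<a+1/m$. Take three such numbers $p<q<r$ with $r-p<1/m$. For any two of them, $u<v$, the point $\langle u,v\rangle$ shows that $d'(u^+,v^-)\le2/n$. This gives the contradiction
\[
d'(q^+,q^-)\le d'(q^+,r^-)+d'(r^-,p^+)+d'(p^+,q^-)\le6/n.
\]}
\end{example}

\section{Some technical results on right-continuous maps}

Call a nonempty set $\Omega\subset\R$ \emph{inf-closed} if every nonempty subset has its infimum in $\Omega$. For a map $L$ on $\Omega$, the set of \emph{first visits} is
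\[
\Fi(L):=\{t\in\Omega\mid L(s)\ne L(t)\text{ for all }s\in\Omega\text{ with }s<t\}.
\]

\begin{lemma}\label{first}
Let $L$ be a right-continuous map from an inf-closed set $\Omega$ into a metric space. Then every nonempty fibre of $L$ has a least element, and $\Fi(L)$ is a real chain of type T.
\end{lemma}

\begin{proof}
The nonempty fibres are inf-closed by right-continuity, and $\Fi(L)$ is the set of their least elements. It contains $\min\Omega$. Give it the metric which makes $L$ an isometry on it. If $x_n\downarrow t$ with $x_n\in\Fi(L)$, then $L(x_n)\to L(t)$. So $(x_n)$ converges to the least element of the fibre of $t$, which is a lower bound.
\end{proof}

Conversely, a metric with (A'0) produces a similar map. The countability argument below is the classical one for functions with one-sided limits.

\begin{lemma}\label{limit}
Let $d$ be a metric with \emph{(A'0)} on a real chain $C$. There are a set $G\subset\cl C$ with $(\cl C)\setminus G$ countable and a continuous map $L:G\to(C,d)$ such that
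\begin{equation}\label{Lprop}
L(t)=t\quad\text{for }t\in G\cap C,\qquad L(t)<t\quad\text{for }t\in G\setminus C.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of limits in $\R$ of strictly decreasing sequences from $C$. The points of $(\cl C)\setminus\Omega$ are isolated from the right in $\cl C$, so there are only countably many.

Let $t\in\Omega$. A sequence from $C$ which strictly decreases to $t$ has a $d$-limit $L(t)\in C$ with $L(t)\le t$. This limit does not depend on the sequence, since any two such sequences have interlacing subsequences. It follows that for each $\varepsilon>0$ there is $\eta>0$ with
\begin{equation}\label{right}
d(c,L(t))\le\varepsilon\quad\text{for all }c\in C\cap(t,t+\eta).
\end{equation}
Put $o(t):=\inf_{\eta>0}\operatorname{diam}_d(C\cap(t-\eta,t+\eta))$ and $G:=\{t\in\Omega\mid o(t)=0\}$. By \eqref{right}, each point of $\{t\in\Omega\mid o(t)>2\varepsilon\}$ is isolated from the right in that set. Hence $\Omega\setminus G$ is countable.

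For $s\in\Omega\cap(t-\eta,t+\eta)$, the point $L(s)$ lies in the $d$-closure of $C\cap(t-\eta,t+\eta)$. So $L$ is continuous on $G$, and $L(t)=t$ for $t\in G\cap C$. If $t\notin C$, then $L(t)\ne t$, whence $L(t)<t$.
\end{proof}

\begin{proposition}\label{nec}
Let $d$ be a metric with \emph{(A'0)} on a real chain $C$. Then

\emph{(i)} $C$ is coanalytic;

\emph{(ii)} $C$ is countable or contains a Cantor set;

\emph{(iii)} if all sets $S(x)$ are $d$-closed, $C$ is the union of a $G_\delta$ set and a countable set.
\end{proposition}

\begin{proof}
Take $G$ and $L$ from Lemma \ref{limit}. Note that $G$ is a $G_\delta$ set and $C\setminus G$ is countable.

(i) By \eqref{Lprop}, a point $t\in G$ lies outside $C$ iff
\[
L(t)\in C\setminus G\qquad\text{or}\qquad L(s)=L(t)\text{ for some }s\in G\text{ with }s<t.
\]
Indeed, if $t\notin C$ and $L(t)\in G$, take $s:=L(t)$. If $t\in C$, then $L(t)=t\in G$ and $L(s)\le s<L(t)$ for $s<t$. The first condition defines an $F_\sigma$ subset of $G$. The second defines the projection of a Borel subset of $G^2$. So $G\setminus C$ is analytic, and $C$ is coanalytic.

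(ii) Let $C$ be uncountable and put $Y:=C\cap G=L(G)\setminus(C\setminus G)$. In the completion of the separable space $(L(G),d)$, the set $Y$ is analytic and uncountable. By (S3) it contains a copy $\Delta$ of $\{0,1\}^\N$. For $\alpha\in\R$, \eqref{Lprop} gives
\[
Y\cap(-\infty,\alpha)=Y\cap L(G\cap(-\infty,\alpha)),
\]
which is analytic in that completion. So the inclusion $(\Delta,d)\to\R$ is Baire measurable. By (S3) it is continuous on some smaller copy of $\{0,1\}^\N$, whose image is a Cantor set in $C$.

(iii) Let $\Sigma\subset C$ be countable and dense, and let it contain all points isolated from the right in $C$. If $c\in C$ and $c<t$, then $\Sigma\cap[c,t)\ne\emptyset$. Hence
\[
G\setminus C=\bigcup_{q\in\Sigma}\{t\in G\mid t>q,\ L(t)\in S(q)\}.
\]
This is an $F_\sigma$ subset of $G$, so $G\cap C$ is a $G_\delta$ set.
\end{proof}

The remaining lemmas serve to construct metrics. The first is a variant of Sierpi\'nski's representation of analytic sets as ranges of one-sidedly continuous functions \cite{Si}.

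\begin{lemma}\label{code}
Let $Q$ be a Cantor set and $A\subset\R^2$ a nonempty analytic set. There is a right-continuous map $\Lambda:Q\to\R^4$ with $\{p\in\R^2\mid(p,0,0)\in\Lambda(Q)\}=A$. If $A$ is Borel, $\Lambda$ can be taken injective.
\end{lemma}

\begin{proof}
Identify $Q$ with $\{0,1\}^\N$. The sequences with infinitely many zeros form a copy of $\N^\N$. This copy is inf-closed, because all other points of $Q$ are isolated from the right. So there are an inf-closed set $N\subset Q$ and a continuous surjection $\pi:N\to A$. By (S1), $\pi$ can be taken injective if $A$ is Borel.

For $s\in Q$ let $\sigma(s):=\max(N\cap(-\infty,s])$ if this maximum exists. Otherwise let $\sigma(s):=\min(N\cap[s,\infty))$ if that set is nonempty, and $\sigma(s):=\min N$ if it is empty. Then $\sigma(s)=s$ iff $s\in N$.

The map $\sigma$ is right-continuous. Indeed, if $(s,s+\eta)$ misses $N$, then $\sigma$ is constant on $Q\cap[s,s+\eta)$. If there is no such $\eta$, then $s\in N$, and $\sigma$ maps $Q\cap[s,n]$ into $[s,n]$ for points $n>s$ of $N$ arbitrarily close to $s$. Now put
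\[
\Lambda(s):=\big(\pi(\sigma(s)),\ s-\sigma(s),\ s(s-\sigma(s))\big).
\]
For $s\in N$ this is $(\pi(s),0,0)$. For $s\notin N$ the last two coordinates are not both zero, and they determine $s$.
\end{proof}

Let $P$ be a Cantor set. Let $(a_k,b_k)$, $k\in\N$, be the components of $(\min P,\infty)\setminus P$, with $b_1=\infty$ and $[a_1,b_1]:=[a_1,\infty)$. A \emph{scaffold} of $P$ is a sequence of Cantor sets $Q_k\subset P\cap(\min P,a_k)$ such that, with $c_k:=\min Q_k$,
\begin{equation}\label{scaf}
[c_k,b_k]\cap(Q_j\cup[a_j,b_j])=\emptyset\quad\text{for }j<k,\qquad b_k-c_k\to0.
\end{equation}
Every Cantor set has a scaffold. Indeed, the intervals $[a_k,b_k]$ are pairwise disjoint, and $P\cap(a_k-\eta,a_k)$ is uncountable for all $\eta>0$. So one can choose $Q_k$ inductively, avoiding all $a_j$ and $b_j$ and sufficiently close to $a_k$. A strictly increasing continuous map $e:P\to\R$ takes a scaffold of $P$ to a scaffold of $e(P)$.

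In the next lemma, the points of $[a_k,b_k)$ missing from $C$ are replaced by points of $Q_k$.

\begin{lemma}\label{glue}
Let $C\subset\R$, and let $P$ be a Cantor set with a scaffold $(Q_k)$ such that $P\setminus\bigcup_kQ_k\subset C$. Assume that for each $k$ there are $y_k\in\R$ and a right-continuous map $\Lambda_k:Q_k\to\R^4$ with
\begin{equation}\label{serve}
\Fi(\Lambda_k)=C\cap Q_k,\qquad\{t\mid(y_k,t,0,0)\in\Lambda_k(Q_k)\}=[a_k,b_k)\setminus C.
\end{equation}
Then $C\cap[\min P,\infty)$ is of type T.
\end{lemma}

\begin{proof}
Put $\Omega:=[\min P,\infty)$, $D_k:=Q_k\cup[a_k,b_k)$ and $V_k:=[c_k,b_k)$. We may assume that $C\subset\Omega$. The components of $V_k\setminus D_k$ are open intervals, which we call the \emph{holes} of $V_k$. By \eqref{scaf},
\begin{equation}\label{lam}
\text{for $j<k$, the interval $[c_k,b_k]$ misses $V_j$ or lies in a hole of $V_j$.}
\end{equation}

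Define $L_k:D_k\to\R^4$ as $\Lambda_k$ on $Q_k$ and as $t\mapsto(y_k,t,0,0)$ on $[a_k,b_k)$. It is right-continuous, and $\Fi(L_k)=C\cap D_k$ by \eqref{serve}. Add an isolated point $*$ to $\R^4$ and set
\[
g_k(t):=L_k\big(\max(D_k\cap(-\infty,t])\big)\quad(t\in V_k),\qquad g_k(t):=*\quad(t\in\Omega\setminus V_k).
\]
Then $g_k$ is right-continuous, extends $L_k$, and is constant on each hole of $V_k$. By \eqref{scaf} and \eqref{lam}, it is constant on each $D_j$ with $j\ne k$.

Call an interval \emph{saturated} if each $D_k$ lies in it or misses it. Let $L$ be the map on $\Omega$ whose coordinates are all $g_k$ and the indicator functions of all saturated intervals of the form $[b_i,c_j)$. It is right-continuous, with values in a countable product of metric spaces. By Lemma \ref{first}, it suffices to show that $\Fi(L)=C$.

A point $t\in\Omega\setminus C$ lies in some $D_k$. Since $D_k$ is inf-closed, there is $c\in C\cap D_k$ with $c<t$ and $L_k(c)=L_k(t)$. All coordinates of $L$ other than $g_k$ are constant on $D_k$, so $L(c)=L(t)$. It remains to prove that $L$ is injective on $C$.

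Assume that $x<y$ in $C$ and $L(x)=L(y)$. Then each $V_k$ contains both points or neither, and no $D_k$ contains both. Only finitely many $V_k$ contain both. If there are any, let $k$ be the largest such index, and let $z\in\{x,y\}$ lie in a hole $U$ of $V_k$. If there are none, put $k:=0$, $z:=y$ and $U:=(\min P,\infty)$. In both cases
\[
U\cap D_l=\emptyset\quad\text{for }l\le k,\qquad z\notin V_l\quad\text{for }l>k.
\]
Choose $t',t\in U\setminus P$ with $t'<z<t$ and $t-t'<y-x$. Each of them lies in some $D_l$ with $l>k$. Let $i$ and $j$ be the least indices greater than $k$ with $t'\in V_i$ and $t\in V_j$. Then
\[
t'<b_i\le z<c_j\le t.
\]
No interval $(c_l,b_l)$ with $l>k$ contains $c_j$. This is trivial for $l=j$ and follows from \eqref{scaf} for $l>j$. For $k<l<j$, \eqref{lam} would give $t\in V_j\subset V_l$, contrary to the choice of $j$. In the same way, no such interval contains $b_i$.

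So each $V_l$ with $l>k$ lies in $[b_i,c_j)$ or misses it. Since $[b_i,c_j)\subset U$, this interval is saturated. It contains exactly one of $x$ and $y$, which contradicts $L(x)=L(y)$.
\end{proof}

\begin{lemma}\label{sum}
Let $C$ be a real chain, and let $(t_n)$ decrease strictly to $\tau\ge\min C$. If $C\cap(-\infty,\tau]$ and all sets $C\cap[t_n,\infty)$ are of type T, then so is $C$.
\end{lemma}

\begin{proof}
Put $C_0:=C\cap(-\infty,\tau]$, $C_1:=C\cap[t_1,\infty)$ and $C_n:=C\cap[t_n,t_{n-1})$ for $n\ge2$. Condition (A'0) passes to initial segments, so each $C_n$ has a metric $d_n$ with (A'0). By truncation we may assume that $d_n\le1/n$ for $n\ge1$.

Put $\nu(x):=d_0(x,\min C)$ on $C_0$ and $\nu(x):=1/n$ on $C_n$ for $n\ge1$. Let $d:=d_n$ within $C_n$, and $d(x,y):=\nu(x)+\nu(y)$ for points of different pieces. This is a metric, since $|\nu(x)-\nu(y)|\le d_n(x,y)\le\nu(x)+\nu(y)$ on each $C_n$. A decreasing sequence either stays in one piece eventually or converges to $\min C$.
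\end{proof}

\begin{lemma}\label{mono}
Assume analytic determinacy. Let $C\subset\R$ be coanalytic, and let $I$ be an open interval such that $C\cap I$ is not Borel. Then for every coanalytic subset $E$ of a Cantor set $P$ there is a strictly increasing continuous map $e:P\to I$ with $e^{-1}(C)=E$.
\end{lemma}

\begin{proof}
Identify $P$ with $\{0,1\}^\N$, and add two letters $\mathsf a,\mathsf b$ to the digits $0,1$. Let $E'\subset\{0,1,\mathsf a,\mathsf b\}^\N$ consist of the sequences which are eventually $\mathsf a$, and of those whose digits form an infinite sequence belonging to $E$. This set is coanalytic. By (S4), applied in $I\setminus\mathbb Q$, there is a continuous map $h$ into $I$ with $h^{-1}(C)=E'$.

For a finite word $u$ we have $h(u\mathsf{aa}\dots)\in C$ and $h(u\mathsf{bb}\dots)\notin C$. So, for large $n$, the cylinders given by $u\mathsf a^n$ and $u\mathsf b^n$ are mapped into disjoint intervals. Call these two words $u'$ and $u''$, where $u'$ corresponds to the lower interval.

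Define words $u_s$ for finite binary strings $s$ by $u_\emptyset:=\emptyset$, $u_{s0}:=(u_s)'0$ and $u_{s1}:=(u_s)''1$. For $x\in P$, let $e(x)$ be the value of $h$ at the sequence extending all $u_{x|n}$. Then $e$ is continuous and strictly increasing. The digits of that sequence form $x$, so $e(x)\in C$ iff $x\in E$.
\end{proof}

\section{Chains of Ekeland's and Turinici's Type}

We begin with the two smallest classes.

\begin{theorem}\label{main1}
For a real chain $C$ the following assertions are equivalent:

\emph{(i)} $C$ is of type E;

\emph{(ii)} $C$ is of type DHM;

\emph{(iii)} some metric on $C$ satisfies \emph{(A'0)} and makes all sets $S(x)$ closed;

\emph{(iv)} $C$ is the union of a $G_\delta$ set and a countable set.

\noindent Moreover, the metric in \emph{(i)} can then be chosen so that $C$ is compact.
\end{theorem}

\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are clear, and (iii) $\Rightarrow$ (iv) is Proposition \ref{nec}(iii). Assume (iv).

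\emph{Step 1: a convenient copy of $C$.} We may assume that $C$ is bounded. Choose a countable dense set $\Sigma=\{q_n\}\subset C$ such that $C\setminus\Sigma$ is a $G_\delta$ set, and put
\[
\phi(t):=t+\sum\nolimits_n2^{-n}\operatorname{sgn}(t-q_n).
\]
This map is strictly increasing, is continuous outside $\Sigma$, and does not decrease distances. So $\phi(C\setminus\Sigma)$ is homeomorphic to $C\setminus\Sigma$. It is therefore completely metrizable, hence a $G_\delta$ set. The points of $\phi(\Sigma)$ are isolated in $\cl\phi(C)$ and form a dense open subset of it.

Replacing $C$ by $\phi(C)$, we may thus assume that $C$ is a $G_\delta$ set and that the isolated points are dense in the compact set $\Omega:=\cl C$. All isolated points belong to $C$.

A \emph{cut} is a point of $\Omega$ which is isolated from the left in $\Omega$. There are countably many cuts; list them as $w_1,w_2,\dots$. We have:
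\begin{equation}\label{cut}
\text{for $u<v$ in $\Omega$ there is a cut $w\in(u,v]$ with $w=v$ or $w\in C$.}
\end{equation}
Indeed, take $w:=v$ if $\Omega\cap(u,v)$ is empty, and an isolated point of that set otherwise.

A finite set $W$ of cuts containing $\min\Omega$ divides $\Omega$ into clopen order intervals whose least elements are the points of $W$. We call them \emph{$W$-intervals}. By \eqref{cut}, $\Omega$ is zero-dimensional. So its $F_\sigma$ subset $\Omega\setminus C$ is the union of pairwise disjoint compact sets $F_1,F_2,\dots$, possibly empty.

\emph{Step 2: a retraction $r:\Omega\to C$.} Put $r(c):=c$ on $C$ and $W_0:=\{\min\Omega\}$. We define inductively $r$ on $F_k$ and a finite set of cuts $W_k$ with $W_{k-1}\subset W_k\subset C\cup F_1\cup\dots\cup F_k$.

Let $I$ be a $W_{k-1}$-interval meeting $F_k$. Since $\min I\notin F_k$, the points of $I$ below $\min(F_k\cap I)$ form a nonempty open subset of $\Omega$. Choose a point of $C$ in it as the value of $r$ on $F_k\cap I$. Thus
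\begin{equation}\label{near}
\text{for $t\in F_k$, $r(t)<t$ and both points lie in the same $W_{k-1}$-interval.}
\end{equation}
On $M_k:=\bigcup_{j\le k}(F_j\cup r(F_j))$, the map $r$ has finitely many values and compact fibres. So the pairs $(u,v)\in M_k^2$ with $u\le v$ and $r(u)\ne r(v)$ form a compact set. By \eqref{cut}, it is covered by the open sets $\{(u,v)\in\Omega^2\mid u<w\le v\}$, where $w$ runs through the cuts in $C\cup M_k$. Hence we can choose $W_k$ so that $r$ is constant on $M_k\cap I$ for each $W_k$-interval $I$.

We also put into $W_k$ those of $w_1,\dots,w_k$ which lie in $C\cup M_k$. Then every cut belongs to some $W_k$. So the $W_k$-intervals containing a given point shrink to that point.

\emph{Step 3: separating functions.} Define $g_k$ on a $W_k$-interval $I$ as the value of $r$ on $M_k\cap I$ if this set is nonempty, and as $\min I$ otherwise. Values of the first kind lie in $M_k$, and those of the second kind do not.

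We have $g_k(r(t))=g_k(t)$ for all $t\in\Omega$. This is trivial for $t\in C$. For $t\in F_j$ with $j\le k$, both sides equal $r(t)$. For $j>k$, use \eqref{near}.

The functions $g_k$ separate the points of $C$. Assume that $x<y$ in $C$ and $g_k(x)=g_k(y)$ for all $k$. Choose $m$ and $w\in W_m\cap(x,y]$. For $k\ge m$, the points $x$ and $y$ lie in different $W_k$-intervals. These intervals must contain points $u_k,v_k\in M_k$, respectively, with $r(u_k)=r(v_k)$. Then
\[
r(v_k)\le u_k<w\le v_k,
\]
so \eqref{near} forces $v_k\in F_1\cup\dots\cup F_m$. Since $v_k\to y$, this closed set contains $y$, contrary to $y\in C$.

\emph{Step 4: the metric and the function.} With $\varepsilon_k:=2^{-k}/\operatorname{card}W_k$, define on $\Omega$
\[
d(s,t):=\sum_{k\,:\,g_k(s)\ne g_k(t)}\varepsilon_k,\qquad f(t):=\sum_{k\ge1}\varepsilon_k\operatorname{card}(W_k\cap(-\infty,t]).
\]
Both functions are continuous, and $f$ is increasing and nonnegative. By Step 3, the pseudometric $d$ is a metric on $C$, and $d(t,r(t))=0$. So $r:\Omega\to(C,d)$ is a continuous surjection, and $(C,d)$ is compact. Since $r(t)\le t$,
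\[
\{x\in C\mid f(x)\le\alpha\}=r(\{t\in\Omega\mid f(t)\le\alpha\})
\]
is $d$-compact for each $\alpha$. Thus $f$ is lower semicontinuous on $(C,d)$.

Finally, let $x<y$ in $C$. If $g_k(x)\ne g_k(y)$, then $W_k$ meets $(x,y]$. Hence $0<d(x,y)\le f(y)-f(x)$, and the order of $C$ is given by \eqref{ek}.
\end{proof}

The function $f$ in \eqref{ek} is strictly increasing, so every chain of type E embeds in $\R$. Together with Step 1, this gives the next result.

\begin{corollary}
A nonempty totally ordered set is of type E iff it is isomorphic to a $G_\delta$ subset of $\R$ with a least element.
\end{corollary}

For example, zero together with the positive irrationals carries the order \eqref{ek} of a lower semicontinuous function on a compact metric space. We now drop the closedness of the sections.

\begin{theorem}\label{main2}
\emph{(i)} Every real chain of type T is coanalytic.

\emph{(ii)} Every Borel real chain is of type T.

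\emph{(iii)} Under analytic determinacy, a real chain is of type T iff it is coanalytic.

\emph{(iv)} If $\mathbf V=\mathbf L$, some coanalytic real chain is not of type T.
\end{theorem}

\begin{proof}
(i) This is Proposition \ref{nec}(i).

(ii) Countable real chains are of type T by Theorem \ref{main1}. Let $C$ be an uncountable Borel real chain, and put
\[
\tau:=\inf\{t\mid C\cap(-\infty,t]\text{ is uncountable}\}.
\]
Then $C\cap(-\infty,\tau]$ is a countable real chain. For each $t>\tau$, the set $C\cap(\tau,t)$ is uncountable, so it contains a Cantor set $P$.

Take a scaffold $(Q_k)$ of $P$. Apply Lemma \ref{code} to $Q_k$ and the nonempty Borel set
\[
\big(\{0\}\times([a_k,b_k)\setminus C)\big)\cup\{(1,0)\}.
\]
We get injective maps $\Lambda_k$, which satisfy \eqref{serve} with $y_k=0$. By Lemma \ref{glue}, $C\cap[\min P,\infty)$ is of type T. Since $\tau<\min P<t$ and $t>\tau$ was arbitrary, Lemma \ref{sum} applies.

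(iii) By (i) and (ii), we need only consider a coanalytic real chain $C$ which is not Borel. Put
\[
\tau:=\inf\{t\mid C\cap(-\infty,t]\text{ is not Borel}\}.
\]
Then $C\cap(-\infty,\tau]$ is a Borel real chain, hence of type T. For $t>\tau$, the set $C\cap(\tau,t)$ is not Borel.

Fix a Cantor set $P^0$ with a scaffold $(Q_k^0)$. Let $\Lambda_k^0$ be given by Lemma \ref{code} for $Q_k^0$ and the set $\mathcal U$ from (S2). By Lemma \ref{first} and (i), the set
\[
E:=\Big(P^0\setminus\bigcup\nolimits_kQ_k^0\Big)\cup\bigcup\nolimits_k\Fi(\Lambda_k^0)
\]
is coanalytic. For $t>\tau$, Lemma \ref{mono} gives a strictly increasing continuous map $e:P^0\to(\tau,t)$ with $e^{-1}(C)=E$.

Put $P:=e(P^0)$, $Q_k:=e(Q_k^0)$ and $\Lambda_k:=\Lambda_k^0\circ e^{-1}$. The sets $Q_k$ are pairwise disjoint, so $\Fi(\Lambda_k)=C\cap Q_k$. Moreover, $P\setminus\bigcup_kQ_k\subset C$. For each complementary interval $(a_k,b_k)$ of $P$, the set $[a_k,b_k)\setminus C$ is analytic. It is therefore the section of $\mathcal U$ at some $y_k$, and \eqref{serve} holds. Lemmas \ref{glue} and \ref{sum} finish the proof as in (ii).

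(iv) Map the set from (S5) into $(0,1)$ by a homeomorphism of $\R$ onto $(0,1)$, add the point $0$, and use Proposition \ref{nec}(ii).
\end{proof}

The strictness of the hierarchy needs no additional axiom.

\begin{corollary}
An analytic real chain is of type T iff it is Borel. There are an $F_\sigma$ real chain of type T which is not of type DHM, and an analytic real chain of type HZ which is not of type T.
\end{corollary}

\begin{proof}
The first and last assertions follow from Theorem \ref{main2}(i),(ii), (S1) and (S2). For the second, let $C$ consist of $0$ and of one Cantor set in each rational open subinterval of $(0,1)$. Then $C$ is a meagre $F_\sigma$ set, and it is of type T. It remains dense in $[0,1]$ after the removal of any countable set. By Baire's theorem, the remainder is never a $G_\delta$ set. So $C$ is not of type DHM, by Theorem \ref{main1}.
\end{proof}

\begin{remark}{\rm
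Even in ZFC, every coanalytic set $B\subset[0,\infty)$ is the nonnegative part of a real chain of type T. Take a Cantor set $Q\subset(-\infty,0)$ and the map $\Lambda$ of Lemma \ref{code} for $A:=\{0\}\times(\R\setminus B)$. Extend it by $\Lambda(t):=(0,t,0,0)$ for $t\ge0$. Then $\Fi(\Lambda)\cap[0,\infty)=B$, and Lemma \ref{first} applies.}
\end{remark}

\begin{remark}{\rm
As noted after \cite[Cor.~3.12]{HZ}, Turinici's theorem relaxes two hypotheses of \cite{DHM}: the completeness of the metric and the closedness of the sections. By Theorem \ref{main1}, the first relaxation alone gives no new real chain. Together they give all Borel real chains. The passage from (A'0) to (A0) in \cite{HZ} then gives all real chains.}
\end{remark}

\end{document}
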